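\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[british]{babel}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Call}{\mathcal{C}_{\mathrm{all}}}
\newcommand{\Cconst}{\mathcal{C}_{\mathrm{const}}}
\newcommand{\Cwide}{\mathcal{C}_{\mathrm{wide}}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\tr}{tr}
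\DeclareMathOperator*{\argmax}{argmax}

\title{Exact rates of error growth for Regress-Later\\ value and performance iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a control problem with $N$ periods, bounded total reward, and transition density at most $R^2$ relative to a training measure. Balata and Palczewski bounded the loss of the policies computed by Regress-Later value and performance iteration, with factors $NR^N$ and $(3R)^N$. We show that the exact factors, in the worst case over problems and bases, are $((1+R)/2)^N$ and, for $R^2\ge2$, $(1+R/\sqrt2)^N$. We find the rates for every $R>1$, and also for bases that contain the constants. Whenever the growth is exponential, our upper and lower bounds match jointly in the horizon, the approximation error, the number $K\ge3$ of basis functions and the number $M\ge M_0(R)$ of training points, up to constants depending on $R$. With constants in the basis, performance iteration is exponentially unstable in the worst case exactly when $R^2>(3+\sqrt{17})/4$, and value iteration with a wide truncation level exactly when $R^2>2$. Truncating at the supremum of the value function can make value iteration unstable for every $R>1$. Finally, for $R^2=2\cdot4^j$, $j\ge1$, we give dynamics and a basis for which no time-dependent training measures, chosen before the rewards, remove the exponential growth, even with exact projections.
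\end{abstract}

\section{Introduction}

This paper determines how fast the errors of two regression Monte Carlo schemes for stochastic control can grow with the horizon.

Let $(X_n)_{n=0}^N$ be a controlled Markov process on $\cD\subseteq\mathbb{R}^d$. Given $X_n=x$ and a control $u$, the next state has density $r_n(x,u)$ with respect to a probability measure $\mu$, the \emph{training measure}. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2_\mu$. The aim is to maximise the expectation of
\[
J_n=\sum_{s=n}^{N-1}f_s(X_s,u_s)+g(X_N),
\]
and the value function solves
\begin{equation}\label{eq:dp}
V_N=g,\qquad V_n(x)=\max_u\big\{f_n(x,u)+\ip{r_n(x,u)}{V_{n+1}}\big\}.
\end{equation}
A Regress-Later scheme replaces $V_{n+1}$ in \eqref{eq:dp} by a combination of $K$ basis functions, fitted on $M$ points drawn from $\mu$. Value iteration, after \citet{TVR01}, fits the current estimate of the value function. Performance iteration, after \citet{LS01}, fits the rewards realised by the controls found so far.

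\citet{BP17} analysed both schemes under the condition $r_n\le R^2$. Let $\epsilon$ bound the distance of the true value functions from the span of the basis, and put
\[
Z=\epsilon+\sqrt{K/M}.
\]
For an orthonormal basis and normalised rewards, their Theorems 1--3 give errors of order $R^NZ$ for the value estimated by value iteration, $NR^NZ$ for its policy, and $(3R)^NZ$ for the policy of performance iteration. They compare the schemes through these upper bounds, and they propose the optimal choice of time-dependent training measures as a question for further study.

Exponential factors are common in this literature. For optimal stopping they appear in \citet{Egloff05} and \citet{Zanger20}. For control, \citet{DVF25} propagate errors through an $L^2$ operator norm, for which the density bound again gives $R$. Bounds polynomial in the horizon are available if one also assumes that the functions or policies generated by the algorithm are well approximated \citep{BKNS03,MS08}.

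That some exponential growth can occur is known from reinforcement learning. Fitted value iteration can diverge \citep{Gordon95,TVR96}, and \citet{WFK21} prove exponential lower bounds for offline policy evaluation with linear features. The bound on $r_n$ is known there as pushforward concentrability. Under this condition \citet{KLS25} show that policy search by dynamic programming, a relative of performance iteration, can compound the errors of an approximate oracle exponentially. On the other hand, \citet{XJ21} obtain polynomial guarantees for a different algorithm, so lower bounds of the present kind have to concern particular schemes. To our knowledge, none of these works identifies the base of the exponential for the two schemes above, and without it their worst cases cannot be compared.

Our tools have classical sources. On $n$ equally weighted points, an orthogonal projection has supremum norm at most $(1+\sqrt n)/2$; see \citet{Scherrer10}, who quotes this from \citet{Thompson96}. The simplest of our five one-step constants is that bound with $n=R^2$. All five are derived from the inequality of \citet{Buzano74}, in its form for projections \citep{FK93}. Our result on training measures uses the trace argument for projection constants of \citet{KLL83}; see also \citet{FS17}. The influence of the design on a single regression is studied by \citet{MaS26}.

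We make three contributions. First, we find the exact base of the exponential for both schemes, with lower bounds that hold for the Monte Carlo algorithms themselves, even when $\epsilon=0$. For $R\ge2$ the worst-case bases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & value iteration & performance iteration\\
\hline
upper bound of \citet{BP17} & $R$ & $3R$\\
arbitrary basis & $\frac12+\frac R2$ & $1+\frac R{\sqrt2}$\\
constants in the basis & $\max\{\frac12+\frac R{\sqrt8},\frac34+\frac R4\}$ & $1+\frac R{\sqrt8}$\\
constants in the basis, wide truncation & $\frac12+\frac R{\sqrt8}$ & $1+\frac R{\sqrt8}$\\
\hline
\end{tabular}
\end{center}
Second, we locate the values of $R$ at which exponential growth begins. In doing so we find that the truncation step of value iteration, which never increases the error at the date where it is applied, can turn linear growth into exponential growth. Third, for $R^2=2\cdot4^j$ we construct dynamics and a basis for which no sequence of training measures chosen before the rewards achieves a base below $\frac12+\frac R{\sqrt8}$.

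Section \ref{s:prelim} contains the assumptions and the one-step inequalities. Section \ref{s:main} describes the schemes and states the theorems, which are proved in Section \ref{s:proofs}. Section \ref{s:examples} shows two of the mechanisms on small examples, and Section \ref{s:concl} concludes.

\section{Assumptions and preliminary results}\label{s:prelim}

\subsection{Assumptions}

Fix $R>1$, and let $\cP$ be the set of densities $p$ with $0\le p\le R^2$ and $\int p\,d\mu=1$. Let $E\subset L^2_\mu$ be the span of the linearly independent basis functions, and $\Pi$ the orthogonal projection onto $E$. An \emph{instance} consists of a control problem, the measure $\mu$, the space $E$ and a truncation level $\Gamma$, subject to the following assumptions.

\begin{assumption}\label{a:density}
$r_n(x,u)\in\cP$ for all $n,x,u$.
\end{assumption}

\begin{assumption}\label{a:bound}
The rewards are bounded and measurable, and $|J_n|\le1$ almost surely for every starting date $n\le N$, starting point and feedback control. Moreover $\max_n\|V_n\|_\infty\le\Gamma\le1$.
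\end{assumption}

\begin{assumption}\label{a:max}
All maxima over controls are attained, and maximisers are selected by a fixed measurable rule.
\end{assumption}

The bound $1$ in Assumption \ref{a:bound} is a choice of units. Our examples have finitely many controls and work for every selection rule.

\begin{definition}
Given $R,N,K,\epsilon$, the class $\Call$ consists of the instances with horizon $N$, $\dim E\le K$ and $\max_{1\le n\le N}\|\Pi V_n-V_n\|\le\epsilon$. The class $\Cconst\subset\Call$ requires $1\in E$. The class $\Cwide\subset\Cconst$ further requires $\Gamma=1$ and $\max_n\|V_n\|_\infty\le\frac12$.
\end{definition}

The class $\Cwide$ describes a way of tuning the algorithm. After a change of units, any problem with $1\in E$ belongs to it if we truncate at twice a bound on $|J_n|$.

\subsection{Random projection}

Both schemes compute $W_N,\dots,W_1\in E$, in this order. At date $n$ they draw fresh i.i.d.\ pairs $(X^m,Y^m)_{m=1}^M$ with $X^m\sim\mu$ and $|Y^m|\le1$, and set
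\begin{equation}\label{eq:W}
W_n=\boldsymbol{\phi}^T\mathcal{A}^{-1}\frac1M\sum_{m=1}^MY^m\boldsymbol{\phi}(X^m).
\end{equation}
Here $\boldsymbol{\phi}$ is the vector of basis functions and, as in \citet{BP17}, $\mathcal{A}$ is their exact Gram matrix. Let $\cF_{n}$ be generated by the samples of dates $n,\dots,N$, with $\cF_{N+1}$ trivial. The pairs of date $n$ are i.i.d.\ conditionally on $\cF_{n+1}$. Define
\[
U_n(x)=\EE[Y^m\mid X^m=x,\cF_{n+1}],\qquad \eta_n=W_n-\Pi U_n .
\]
For a random function $h$ we write $\|h\|_e=(\EE\|h\|^2)^{1/2}$.

\begin{lemma}[Sampling error]\label{l:sampling}
For deterministic $\ell\in L^2_\mu$ we have $\EE[\ip{\ell}{\eta_n}^2\mid\cF_{n+1}]\le\|\ell\|^2/M$. Consequently $\|\eta_n\|_e\le\sqrt{K/M}$.
\end{lemma}
\begin{proof}
By \eqref{eq:W}, $\ip{\ell}{W_n}=\frac1M\sum_mY^m(\Pi\ell)(X^m)$. Each summand has conditional mean $\ip{\ell}{\Pi U_n}$ and second moment at most $\|\ell\|^2$. For the second claim, sum over an orthonormal basis of $E$.
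\end{proof}

\subsection{Preliminary results}

Put
\[
t=\min\{R^{-2},1-R^{-2}\},\qquad \kappa=R^2t=\min\{1,R^2-1\},\qquad \sigma=R\sqrt{2\kappa}.
\]
For $p,q\in\cP$ we have $(p-q)^+\le\min\{p,R^2-q\}$ and $|p-q|\le R^2$. Hence
\begin{equation}\label{eq:diam}
\|p\|\le R,\qquad \|p-1\|\le\sqrt{R^2-1},\qquad \int(p-q)^+d\mu\le\kappa,\qquad \|p-q\|\le\sigma\le2R.
\end{equation}
The rates in this paper are
\begin{equation}\label{eq:rates}
\rho_1=\frac{1+R}2,\quad \rho_2=\frac\kappa2+\frac\sigma4,\quad \rho_3=\frac{3+R}4,\quad \rho_4=1+\frac\sigma2,\quad \rho_5=R^2G(t),
\end{equation}
where, with $t_*=(5-\sqrt{17})/2$,
\[
G(t)=\begin{cases}
t+\sqrt{t/8}, & 0<t\le\frac14,\\
t+t\sqrt{1-2t}, & \frac14\le t\le\frac13,\\
t+\sqrt{t(1-t)(1-2t)/2}, & \frac13\le t\le t_*,\\
\frac12+\frac14t(1-t), & t_*\le t\le\frac12.
\end{cases}
\]
We write $h^\circ=h-\int h\,d\mu$ and $\osc h=\sup h-\inf h$. The next lemma is the known inequality mentioned in the introduction.

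\begin{lemma}[Buzano's inequality]\label{l:buzano}
For $\ell,h\in L^2_\mu$,
\[
\ip{\ell}{\Pi h}\le\tfrac12\big(\ip{\ell}{h}+\|\ell\|\,\|h\|\big).
\]
Equality holds if $E=\lin(\phi)$ with $\phi=\ell/\|\ell\|+h/\|h\|\neq0$. If $1\in E$ and $\int\ell\,d\mu=0$, then $\|h\|$ may be replaced by $\|h^\circ\|$, and equality holds if $E=\lin(1,\phi)$ with $\phi=\ell/\|\ell\|+h^\circ/\|h^\circ\|\neq0$.
\end{lemma}
\begin{proof}
The map $2\Pi-I$ is an isometry, so $\ip{\ell}{(2\Pi-I)h}\le\|\ell\|\,\|h\|$. For the stated $E$ it sends $h/\|h\|$ to $\ell/\|\ell\|$. In the second case, neither inner product changes when $h$ is replaced by $h^\circ$.
\end{proof}

\begin{lemma}[An extremal problem]\label{l:G}
Let $\omega(a)=a(1-a)/2$ and
\[
\Phi(a,s)=t-\tfrac12(s+t-a)^+-(a+t-1)^++\sqrt{s\,\omega(a)},\qquad 0\le a\le1,\quad 0\le s\le t.
\]
The maximum of $\Phi$ is $G(t)$. It is attained at a point with $s>0$ and $\frac12\le a\le1-t$.
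\end{lemma}
\begin{proof}
We always have $\Phi\le t+\sqrt{t/8}$. For $t\le\frac14$ equality holds at $(\frac12,t)$.

Let $t\ge\frac14$ and $a_*=\min\{2t,1-t\}\in[\frac12,\frac23]$. On $a\ge a_*$ both $\omega$ and the piecewise linear part of $\Phi$ are nonincreasing in $a$, so we may assume $a\le a_*$. If $s<a-t$, raising $s$ to $a-t\le t$ increases $\Phi$. So we may assume $s\ge a-t$, and then
\[
\Phi=\tfrac12(a+t-s)+\sqrt{s\,\omega(a)}.
\]
This increases in $a$, because $(\sqrt\omega)'\ge-\frac14$ on $(0,\frac23]$. Raise $a$ until $a=a_*$ or $a=s+t$. On the line $s=a-t$ we have $\Phi=t+\sqrt{(1-t/a)\,a^2(1-a)/2}$, which increases on $[t,\frac23]$. Hence we may take $a=a_*$.

It remains to maximise $\sqrt{s\,\omega(a_*)}-s/2$ over $a_*-t\le s\le t$. Since $\omega\le\frac18\le t$, the maximiser is $s=\max\{a_*-t,\omega(a_*)\}$. This equals $t$, $1-2t$ and $t(1-t)/2$ on the three remaining ranges of $t$, because $t_*$ solves $1-2t=t(1-t)/2$. Substitution gives $G(t)$.
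\end{proof}

\begin{lemma}[One-step bounds]\label{l:step}
Let $p,q,q'\in\cP$. In (i) and (iv) assume $|h|\le1$. In (ii), (iii) and (v) assume $1\in E$ and $0\le h\le1$. Then
\begin{enumerate}
\item[(i)] $|\ip{p}{\Pi h}|\le\rho_1$;
\item[(ii)] $\ip{p-q}{\Pi h}\le\rho_2$;
\item[(iii)] $\ip{p}{\Pi h}\le\rho_3$;
\item[(iv)] $\ip{q}{h}+\ip{p-q}{\Pi h}\le\rho_4$;
\item[(v)] $\ip{q-q'}{h}+\ip{p-q}{\Pi h}\le\rho_5$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $0\le h\le1$ and $a=\int h\,d\mu$, then $\|h^\circ\|\le\sqrt{a(1-a)}\le\frac12$. Parts (i), (ii) and (iv) now follow directly from Lemma \ref{l:buzano} and \eqref{eq:diam}.

For (iii), use Lemma \ref{l:buzano} with $\ell=p-1$, and $\ip ph\le1$:
\[
\ip{p}{\Pi h}=a+\ip{p-1}{\Pi h}\le\tfrac34+\tfrac12\Big(a-\tfrac12+\sqrt{R^2-1}\sqrt{a(1-a)}\Big).
\]
Since $(a-\frac12)^2+a(1-a)=\frac14$, the bracket is at most $R/2$ by the Cauchy--Schwarz inequality.

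For (v), Lemma \ref{l:buzano} bounds the left side by
\[
F=\big\langle\tfrac12(p+q)-q',h\big\rangle+\tfrac12\|p-q\|\,\|h^\circ\|,
\]
which is convex in each of $p,q,q',h$ separately. Pass to $\cD\times[0,1)$ with the product of $\mu$ and Lebesgue measure, and denote the measure of a set by $|\cdot|$. A function $\psi:\cD\to[0,1]$ is the average over $w\in[0,1)$ of the indicators of the sets $\{(x,y):(y+w)\bmod1<\psi(x)\}$, each of measure $\int\psi\,d\mu$. By Jensen's inequality it therefore suffices to bound $F$ when $h=\ind_A$ and $p,q,q'$ are $R^2$ times the indicators of sets $B_1,B_2,B_3$ of measure $R^{-2}$. With $a=|A|$ and $s=|B_1\setminus B_2|$ we then have
\begin{equation}\label{eq:F}
R^{-2}F=\tfrac12\big(|A\cap B_1|+|A\cap B_2|\big)-|A\cap B_3|+\sqrt{s\,\omega(a)}.
\end{equation}
As the $B_j$ have equal measure, the right side is unchanged when all four sets are replaced by their complements. So we may assume $|B_j|=t$. Then $|A\cap B_1|+|A\cap B_2|\le\min\{2t,a+t-s\}$ and $|A\cap B_3|\ge(a+t-1)^+$. Thus $R^{-2}F\le\Phi(a,s)\le G(t)$.
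\end{proof}

\begin{lemma}[Extremal configurations]\label{l:extremal}
Let $\mu$ be Lebesgue measure on $[0,1)$. In each part of Lemma \ref{l:step}, equality holds for some step densities, some $h=\ind_A$ and some space $E=E_0$ of the following form, where $\phi$ is a nonzero step function.
\begin{itemize}
\item In cases (i) and (iv), $A=[0,1)$ and $E_0=\lin(\phi)$.
\item In the other cases, $0<\mu(A)<1$ and $E_0=\lin(1,\phi)$.
\end{itemize}
In case (iii), $\phi$ is positive on $A$, zero off $A$, and constant on $\{p>0\}$. In every case $\theta>0$, where $\theta=\ip{p-1}{\Pi\ind_A}$ in cases (i)--(iii) and $\theta=\ip{p-q}{\Pi\ind_A}$ in cases (iv) and (v).
\end{lemma}
\begin{proof}
We specify $A$ and $\ell$, and take $\phi$ from the equality case of Lemma \ref{l:buzano}. We will always have $\ip{\ell}{\ind_A}\ge0$, so $\phi\ne0$.

In cases (i)--(iv) let $p=R^2\ind_{[0,R^{-2})}$ and $q=R^2\ind_{[1-R^{-2},1)}$. Then $\|p\|=R$ and $p-q=R^2(\ind_{[0,t)}-\ind_{[1-t,1)})$, which has norm $\sigma$.
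\begin{enumerate}
\item[(i)] Take $\ell=p$. Then $\ip{p}{\Pi1}=\rho_1$ and $\theta\ge\rho_1-1>0$.
\item[(ii)] Take $A=[0,\frac12)$ and $\ell=p-q$. Then $\ip{\ell}{\Pi\ind_A}=\frac12(\kappa+\sigma/2)=\rho_2$. The reflection of the interval exchanges $p$ and $q$ and changes the sign of $\phi$, so $\theta=\rho_2/2$.
\item[(iii)] Take $A=[0,a)$ with $a=(1+R^{-1})/2>R^{-2}$, and $\ell=p-1$. Every step in the proof of Lemma \ref{l:step}(iii) is an equality, and $\theta=\rho_3-a>0$. Adding a constant to $\phi$ gives $\phi=p/\|p-1\|+\ind_A/\sqrt{a(1-a)}$, which has the stated properties.
\item[(iv)] Take $\ell=p-q$. Then $\theta=\sigma/2$ and $\ip q1=1$.
\end{enumerate}
In case (v), let $(a,s)$ be the maximiser from Lemma \ref{l:G}, and take
\[
A=[0,a),\qquad B_1=[0,t),\qquad B_2=[s,s+t),\qquad B_3=[1-t,1).
\]
The right side of \eqref{eq:F} equals $\Phi(a,s)=G(t)$. If $R^2<2$, replace all four sets by their complements. Let $p,q,q'$ be $R^2$ times the indicators of $B_1,B_2,B_3$, and take $\ell=p-q\ne0$. Then $\ip{\ell}{\ind_A}=R^2(s+t-a)^+\ge0$. Lemma \ref{l:buzano} gives equality in (v), and $\theta>0$.
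\end{proof}

\section{Regress-Later Monte Carlo}\label{s:main}

Both schemes use the controls
\begin{equation}\label{eq:greedy}
\hat u_n(x)\in\argmax_u\big\{f_n(x,u)+\ip{r_n(x,u)}{W_{n+1}}\big\}.
\end{equation}
Let $\tilde V_n(x)$ be the expectation of $J_n$ from $X_n=x$ under $\hat u_n,\dots,\hat u_{N-1}$, with the training data held fixed. The loss of the computed policy is $V_0-\tilde V_0\ge0$. Put
\[
\Lambda_N(\rho)=\sum_{j=0}^{N-1}(N-j)\rho^j .
\]
This is at most $N/(1-\rho)$ for $\rho<1$, at most $N^2$ for $\rho=1$, and at most $\rho^{N+1}/(\rho-1)^2$ for $\rho>1$. Throughout, $c$, $C$ and $M_0$ denote positive constants that depend only on $R$.

\subsection{Value iteration}

Set $\hat V_N=g$. For $n<N$, let $\check V_n(x)$ be the maximum in \eqref{eq:greedy}, and let $\hat V_n=(\check V_n\wedge\Gamma)\vee(-\Gamma)$. Value iteration uses the responses $Y^m=\hat V_n(X^m)$ in \eqref{eq:W}. This is Algorithm 1 of \citet{BP17}.

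\begin{theorem}\label{t:value}
Let $(\mathcal{C},\rho)$ be one of
\[
(\Call,\rho_1),\qquad(\Cconst,\max\{\rho_2,\rho_3\}),\qquad(\Cwide,\rho_2).
\]
Let $\err$ denote either $\|\hat V_0-V_0\|_e$ or $\|\tilde V_0-V_0\|_e$ for value iteration. Every instance in $\mathcal{C}$ satisfies
\begin{equation}\label{eq:upper}
\err\le8R\,\Lambda_N(\rho)\,Z.
\end{equation}
If $\rho>1$, then for all $N\ge2$, $K\ge3$, $\epsilon\ge0$ and $M\ge M_0$,
\begin{equation}\label{eq:sharp}
c\min\{1,\rho^NZ\}\le\sup_{\mathcal{C}}\err\le C\min\{1,\rho^NZ\}.
\end{equation}
\end{theorem}

In the exponential regime the value and the policy therefore have worst-case errors of the same order. The additional factor $N$ in the earlier bound for the policy is not needed.

The rate $\rho_3$ is caused by truncation alone.

\begin{corollary}\label{c:trunc}
Let $1<R^2<2$, $N\ge2$ and $K\ge3$, and let $\rho_3^NZ$ be at most a sufficiently small constant depending on $R$. For either error in Theorem \ref{t:value}, there is an instance in $\Cconst$ with $\Gamma=\max_n\|V_n\|_\infty$ for which $\err\ge c\rho_3^NZ$. On the same problem, with the same basis and with $\Gamma$ eight times larger, $\err\le CNZ$.
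\end{corollary}

\subsection{Performance iteration}

Performance iteration takes for $Y^m$ the reward $J_n$ realised on a fresh trajectory that starts from $X^m$ at date $n$ and is controlled by $\hat u_n,\dots,\hat u_{N-1}$. There is no truncation. This is Algorithm 2 of \citet{BP17}.

\begin{theorem}\label{t:perf}
Let $(\mathcal{C},\rho)$ be one of $(\Call,\rho_4)$, $(\Cconst,\rho_5)$ and $(\Cwide,\rho_5)$, and let $\err=\|\tilde V_0-V_0\|_e$ for performance iteration. Then \eqref{eq:upper} holds for every instance in $\mathcal{C}$. If $\rho>1$, then \eqref{eq:sharp} holds for all $N\ge2$, $K\ge3$, $\epsilon\ge0$ and $M\ge M_0$.
\end{theorem}

\begin{remark}
Take $\epsilon=0$, $K\ge3$ and $\rho>1$ in either theorem. The number of training points needed to guarantee a small error $\delta$ over the class is then of exact order $K\rho^{2N}/\delta^2$. This statement concerns the estimator \eqref{eq:W}; we do not study regression with the empirical Gram matrix.
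\end{remark}

\subsection{Value vs.\ performance iteration}

\begin{corollary}\label{c:compare}
For every $R>1$ we have $\rho_4>\rho_1>1$ and $\rho_5>\rho_2$. For bases containing the constants, the rate in Theorems \ref{t:value} and \ref{t:perf} exceeds $1$ if and only if
\begin{itemize}
\item $R^2>1$, for value iteration on $\Cconst$;
\item $R^2>(3+\sqrt{17})/4\approx1.781$, for performance iteration on $\Cconst$ or $\Cwide$;
\item $R^2>2$, for value iteration on $\Cwide$.
\end{itemize}
In the last two cases, $\err\le CNZ$ below the threshold and $\err\le CN^2Z$ at the threshold.
\end{corollary}
\begin{proof}
Since $\sigma\ge\sqrt{R^2-1}>R-1$, we have $\rho_4>\rho_1$. Next, $\rho_2=R^2(t/2+\sqrt{t/8})$, while $G(t)\ge\Phi(\frac12,t)=\min\{t,\frac14\}+\sqrt{t/8}$. This gives $\rho_5>\rho_2$ for $t<\frac12$. For $t=\frac12$ we have $\rho_5=\frac98$ and $\rho_2=1$.

Clearly $\rho_3>1$. The rate $\rho_2$ is strictly increasing in $R$ and equals $1$ at $R^2=2$. For $R^2\ge2$ we have $\rho_5=G(t)/t>1$. For $R^2<2$ we have $\rho_5=G(t)/(1-t)$. If $t\le\frac13$, then $G(t)\le t+\sqrt{t/8}<1-t$. If $t\ge\frac13$, the formulas for $G$ show that $G(t)-(1-t)$ has the sign of $t(1-t)/2-(1-2t)$, which is the sign of $t-t_*$. Finally, $1/(1-t_*)=(3+\sqrt{17})/4$.
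\end{proof}

With constants in the basis, the ranking of the schemes thus depends on the truncation. For $1<R^2<(3+\sqrt{17})/4$, performance iteration is always stable and tightly truncated value iteration is not. For $(3+\sqrt{17})/4<R^2<2$, widely truncated value iteration is always stable and performance iteration is not.

\begin{remark}
Proposition 1 of \citet{BP17} gives the base $R$ for performance iteration under the extra hypothesis that $\tilde V_n$ is approximated about as well as $V_n$. This hypothesis cannot be dropped, since $\rho_4>R$ for $1<R<2+\sqrt2$.
\end{remark}

\subsection{Choice of training measure}

The examples behind Theorems \ref{t:value} and \ref{t:perf} are built for a given $\mu$, and one might hope to repair them by training on other measures. Call a sequence of probability measures $\nu_1,\dots,\nu_N$ \emph{admissible} if the Gram matrix of the basis is invertible under each of them. We run the schemes with $\nu_n$ in place of $\mu$ in the regression at date $n$.

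\begin{theorem}\label{t:measure}
Let $R^2=2\cdot4^j$ for an integer $j\ge1$, so that $\rho_2=\frac12+\frac R{\sqrt8}$. There are time-homogeneous dynamics on $R^2$ states, satisfying Assumption \ref{a:density} for the uniform measure, and a space $E\ni1$, with the following property. For every $N\ge2$ and every admissible sequence $\nu_1,\dots,\nu_N$ there are rewards with
\[
|J_n|\le1\quad\text{and}\quad\|V_n\|_\infty\le\tfrac12\rho_2^{1-N}\quad\text{for all }n,
\]
for which value iteration with $\Gamma=1$ and performance iteration, run with exact projections, both satisfy
\[
V_0(x)-\tilde V_0(x)>\tfrac16\quad\text{for all }x.
\]
The same holds for the Monte Carlo schemes with probability tending to one as $M\to\infty$.
\end{theorem}

Here the approximation error is at most $\frac12\rho_2^{1-N}$ under every probability measure. By Theorem \ref{t:value}, value iteration with the uniform measure and wide truncation has base at most $\rho_2$. For this scheme, these dynamics and this basis, the uniform measure therefore attains the best worst-case base among all sequences chosen before the rewards. The theorem does not cover measures that are adapted to the rewards.

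\section{Proofs}\label{s:proofs}

We write
\[
w_n=W_n-V_n,\qquad D_n=V_n-\tilde V_n,\qquad e_n=\hat V_n-V_n,\qquad \check e_n=\check V_n-V_n .
\]
Let $\zeta_n=\eta_n+\Pi V_n-V_n$, so that $\|\zeta_n\|_e\le Z$ by Lemma \ref{l:sampling}. The regression function $U_n$ is $\hat V_n$ in value iteration and $\tilde V_n$ in performance iteration. Hence
\begin{equation}\label{eq:w}
w_n=\Pi e_n+\zeta_n\quad\text{(value iteration)},\qquad w_n=-\Pi D_n+\zeta_n\quad\text{(performance iteration)}.
\end{equation}

\subsection{Upper bounds}\label{s:upper}

Fix $n<N$ and $x$. Let $p$ be the transition density of an optimal control and $q$ that of $\hat u_n(x)$. Let $\gamma_n(x)=V_n(x)-f_n(x,\hat u_n(x))-\ip q{V_{n+1}}$. Comparing the two controls in \eqref{eq:dp} and in \eqref{eq:greedy} gives
\begin{equation}\label{eq:gap}
0\le\gamma_n(x)\le\ip{q-p}{w_{n+1}},\qquad D_n(x)=\gamma_n(x)+\ip q{D_{n+1}},
\end{equation}
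and, for value iteration,
\begin{equation}\label{eq:between}
\ip p{w_{n+1}}\le\check e_n(x)\le\ip q{w_{n+1}}.
\end{equation}
With $\rho$ as in the theorem under consideration, define
\[
b_N=0,\qquad b_n=\rho\,b_{n+1}+2R\|\zeta_{n+1}\|,\qquad \bar b=\sum_{n=0}^{N-1}b_n .
\]
Minkowski's inequality gives
\begin{equation}\label{eq:bbar}
(\EE\bar b^2)^{1/2}\le2R\,\Lambda_N(\rho)Z.
\end{equation}
We show that each error is at most $4\bar b$ at every point, which proves \eqref{eq:upper}. Since the errors are also at most $2$, the upper bound in \eqref{eq:sharp} follows.

\paragraph{Value iteration.}
Let $I_n$ be the smallest closed interval containing $\ip p{w_{n+1}}$ for all $p\in\cP$, and let $|I_n|$ be its length. By \eqref{eq:between}, $\check e_n$ takes values in $I_n$. Since $|V_n|\le\Gamma$, the number $e_n(x)$ lies between $0$ and $\check e_n(x)$. By \eqref{eq:gap}, $D_0\le\sum_n|I_n|$. Both errors are therefore at most $\bar b$ whenever
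\begin{equation}\label{eq:I}
|I_n|\le b_n\quad\text{and}\quad I_n\subset[-\bar b,\bar b]\qquad\text{for all }n<N.
\end{equation}
We prove \eqref{eq:I} by backward induction from $e_N=0$, using \eqref{eq:diam} and \eqref{eq:w}.

On $\Call$, suppose $\|e_{n+1}\|_\infty\le b_{n+1}/2$. Lemma \ref{l:step}(i) gives $I_n\subset[-b_n/2,b_n/2]$, and hence $\|e_n\|_\infty\le b_n/2$.

On $\Cconst$, suppose $e_{n+1}$ takes values in an interval $[l,l+b_{n+1}]$ containing $0$. Parts (ii) and (iii) of Lemma \ref{l:step} give, for all $p,q\in\cP$,
\[
\ip{p-q}{\Pi e_{n+1}}\le\rho_2b_{n+1},\qquad \ip p{\Pi e_{n+1}}\le l+\rho_3b_{n+1}\le\rho_3b_{n+1}.
\]
The same bounds hold for $-e_{n+1}$. So the convex hull of $I_n\cup\{0\}$ has length at most $b_n$, and it contains the values of $e_n$.

On $\Cwide$ we prove \eqref{eq:I} on the event $\{\bar b\le\frac12\}$. This suffices, because elsewhere the errors are at most $2\le4\bar b$. Suppose $\osc e_{n+1}\le b_{n+1}$ and $\|e_{n+1}\|_\infty\le\sum_{s>n}b_s$. Lemma \ref{l:step}(ii) gives $|I_n|\le b_n$. Since the constant density $1$ belongs to $\cP$, it also gives
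\[
|\ip p{w_{n+1}}|\le|\ip1{e_{n+1}}|+|\ip{p-1}{\Pi e_{n+1}}|+R\|\zeta_{n+1}\|\le\sum_{s\ge n}b_s\le\tfrac12 .
\]
Thus $|\check V_n|\le1$, truncation is inactive, and $e_n=\check e_n$ satisfies the induction hypothesis.

\paragraph{Performance iteration.}
By \eqref{eq:w} and \eqref{eq:gap},
\[
\ip q{D_{n+1}}\le D_n(x)\le\ip q{D_{n+1}}+\ip{p-q}{\Pi D_{n+1}}+2R\|\zeta_{n+1}\|.
\]
On $\Call$, Lemma \ref{l:step}(iv) gives $\|D_n\|_\infty\le b_n$ by induction from $D_N=0$. On $\Cconst$, suppose $\osc D_{n+1}\le b_{n+1}$, and let $l=\inf_{q'\in\cP}\ip{q'}{D_{n+1}}$. Lemma \ref{l:step}(v) gives $l\le D_n\le l+b_n$. Hence $\osc D_n\le b_n$ and $\sup D_n\le\sup D_{n+1}+b_n$. In both cases $D_0\le\bar b$. \qed

\subsection{Lower bounds}\label{s:lower}

Fix one of the five configurations of Lemma \ref{l:extremal}, and assume that its rate $\rho$ exceeds $1$. Cases (i) and (iv) will give instances in $\Call$, cases (ii) and (v) instances in $\Cwide\subset\Cconst$, and case (iii) instances in $\Cconst$. Case (iii) is needed only when $\rho_3\ge\rho_2$, and we assume this when using it.

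The last period will create an error of order $Z$, and each earlier period will multiply it by almost $\rho$. Until Section \ref{s:large} we assume $N\ge2$, $K\ge3$ and
\begin{equation}\label{eq:small}
\rho^NZ\le z_*,
\end{equation}
where $z_*>0$ is a small constant depending only on $R$. It is chosen after all other constants.

\subsubsection{The last period}

Let $\cD=[0,1)^2$, with Lebesgue measure $\mu$ and coordinates $(y,z)$. Regard $\ind_A,p,q,q',\phi$ as functions of $y$. Divide the range of $z$ into $k$ equal intervals. Let $\psi_l(z)$ be $1$ on the left half of the $l$th interval, $-1$ on its right half, and $0$ elsewhere. The controls are $u\in\{0\}\cup\{-1,1\}^k\subset\mathbb{R}^k$, and
\[
r_{N-1}(x,u)=1+\kappa\ind_A(x)\sum_{l=1}^ku_l\psi_l\in\cP.
\]
We use one of two choices of basis and terminal reward:
\begin{enumerate}
\item[(a)] $k=1$, $E=E_0$ and $g=\epsilon\psi_1$;
\item[(b)] $1\le k\le K-2$, $E=E_0\oplus\lin(\psi_1,\dots,\psi_k)$ and $g=\phi/(8\|\phi\|_\infty)$.
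\end{enumerate}
The $\psi_l$ are orthogonal to all functions of $y$. So for both choices $\Pi\ind_A$ is as in Lemma \ref{l:extremal}, $\dim E\le K$, and $\|\Pi g-g\|\le\epsilon$. Also $|g|\le\frac18$ for small $z_*$. Put
\[
o=\ip1{w_N}=\ip1{\eta_N},\qquad \Delta=\kappa\sum_{l=1}^k|\ip{\psi_l}{w_N}|.
\]
Then
\begin{equation}\label{eq:last}
\ip{r_{N-1}(x,0)}{w_N}=o,\qquad \max_{u\ne0}\ip{r_{N-1}(x,u)}{w_N}=o+\Delta\ind_A(x).
\end{equation}

\begin{lemma}[The first error]\label{l:seed}
Let $\tau=\|\phi\|/(8\|\phi\|_\infty)$, $\beta=\kappa\tau^3/4$ and $L\ge2/\beta$. Define
\[
\delta=\max\Big\{\frac{\kappa\epsilon}3,\ \frac\beta2\sqrt{\frac{K-2}M},\ \frac L{\sqrt M}\Big\},
\]
so that $\beta Z/8\le\delta\le LZ$. There is $\pi_0>0$, depending only on $R$ and $L$, with the following property. If $Z$ is small enough in terms of $R$ and $L$, then for one of the choices above the event $\Omega_0=\{\Delta>2\delta,\ |o|\le\delta\}$ has probability at least $\pi_0$.
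\end{lemma}
\begin{proof}
By Lemma \ref{l:sampling}, $\PP(|o|>\delta)\le L^{-2}\le\beta^2/4$. If the first term in $\delta$ is the largest, use (a). Then $W_N$ is orthogonal to $\psi_1$, so $\Delta=\kappa\epsilon=3\delta$.

For choice (b), $T_l=\ip{\psi_l}{w_N}=\frac1M\sum_mg(X^m)\psi_l(X^m)$ is an average of centred i.i.d.\ variables. Since $k\le M$ for $Z\le1$,
\[
\EE T_l^2=\frac{\tau^2}{kM},\qquad \EE T_l^4\le\frac3{(kM)^2}+\frac1{kM^3}\le\frac4{(kM)^2}.
\]
H\"older's inequality gives $\EE|T_l|\ge(\EE T_l^2)^{3/2}(\EE T_l^4)^{-1/2}\ge\tau^3/(2\sqrt{kM})$. Hence $\EE\Delta\ge2\beta\sqrt{k/M}$, while $\EE\Delta^2\le k/M$. By the Paley--Zygmund inequality, $\PP(\Delta>\beta\sqrt{k/M})\ge\beta^2$. If the second term in $\delta$ is the largest, taking $k=K-2$ therefore gives $\PP(\Omega_0)\ge\frac34\beta^2$.

If the third term is the largest, use (b) with $k=1$. The vector $\sqrt M(T_1,o)$ is a normalised sum of independent copies of $(g\psi_1,\ g\,\Pi1-\ip g1)$, whose law depends only on $R$. Its coordinates are centred and uncorrelated, with variances $\tau^2>0$ and at most $1$. By the central limit theorem, as $M\to\infty$,
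\[
\PP(\Omega_0)\longrightarrow\PP(\kappa|\xi_1|>2L)\,\PP(|\xi_2|\le L)>0,
\]
where $\xi_1,\xi_2$ are centred Gaussian variables with these variances. Since $M\ge3/Z^2$, the claim follows.
\end{proof}

\subsubsection{The later sampling errors}

Let $\alpha=\min\{(\sqrt\rho-1)/2,\ \theta/(4\rho)\}$ and $d_{N-1}=\delta$. For $0\le n\le N-2$, with $j=N-1-n$, define the deterministic numbers
\[
\lambda_n=\alpha\delta\rho^{j/2},\qquad d_n=\rho\,d_{n+1}-\lambda_n,\qquad \chi_n=\theta\,d_{n+1}-\lambda_n .
\]
Here $d_n$ is the error we intend to produce, $\chi_n$ is the cost of a wrong control, and $\lambda_n$ is an allowance for noise. From $d_n=\delta\rho^j(1-\alpha\sum_{l=1}^j\rho^{-l/2})$ we obtain
\begin{equation}\label{eq:d}
\tfrac12\delta\rho^j\le d_n\le\delta\rho^j,\qquad \tfrac14\theta\delta\rho^{j-1}\le\chi_n\le\theta\delta\rho^{j-1}.
\end{equation}
Given deterministic functions $\ell_n$ with $\|\ell_n\|\le2R$, let
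\[
\Omega_1=\Omega_0\cap\big\{|\ip{\ell_n}{\eta_{n+1}}|<\lambda_n\text{ for }0\le n\le N-2\big\}.
\]
Condition on $\cF_N$, which determines $\Omega_0$. By Lemma \ref{l:sampling} and Chebyshev's inequality, the second event fails with probability at most
\[
\sum_{n=0}^{N-2}\frac{4R^2}{M\lambda_n^2}\le\frac{4R^2}{\alpha^2L^2(\rho-1)}.
\]
Fix $L\ge2/\beta$, depending only on $R$, so that this is at most $\frac12$. Then $\PP(\Omega_1)\ge\pi_0/2$ for either scheme, on any instance with the last period above. By \eqref{eq:small} and \eqref{eq:d}, for small $z_*$ we have
\begin{equation}\label{eq:costs}
\delta+\sum_{n=0}^{N-2}\chi_n\le\tfrac18,\qquad \min\{d_0,\chi_0\}\ge c\rho^NZ.
\end{equation}

\subsubsection{Value iteration: cases (i)--(iii)}\label{s:lowerV}

In cases (i) and (ii), put $\Gamma=1$ and $v=0$. In case (iii), put $\Gamma=\frac18$ and $v=\frac18(1-\phi/\|\phi\|_\infty)\in E$. In that case $0\le v\le\Gamma$, and $v=\Gamma$ exactly off $A$.

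For $n\le N-2$ let $r_n(x,u)=p$, except that $r_n(x,u)=q$ for $x\notin A$ in case (ii). The rewards are
\[
f_{N-1}(x,u)=v(x)-\ip{r_{N-1}(x,u)}g,\qquad f_n(x,u)=v(x)-\ip{r_n(x,u)}v\quad(n\le N-2).
\]
Then $V_n=v$ and $\zeta_n=\eta_n$ for $n<N$. Since $v$ is constant on $\{p>0\}$ in case (iii), and zero in the other cases, for $n<N$ we have almost surely
\[
J_n=v(X_n)+g(X_N)-\ip{r_{N-1}(X_{N-1},u_{N-1})}g .
\]
So $|J_n|\le\frac38$, and the instance belongs to the required class.

Let $b_*=\frac12$ in cases (i) and (ii), and $b_*=\min_A(\Gamma-v)\in(0,\frac18]$ in case (iii). By \eqref{eq:bbar} and \eqref{eq:small}, $\PP(\bar b>b_*)\le\pi_0/4$ for small $z_*$. On $\{\bar b\le b_*\}$, \eqref{eq:I} gives $|\check e_n|\le b_*$ for all $n<N$. Hence on this event $e_n=\check e_n$, except that in case (iii) $e_n=\min\{\check e_n,0\}$ off $A$.

Take $\ell_n=\ell$, where $\ell=p$ in cases (i) and (iii) and $\ell=p-q$ in case (ii). In each case $\ip\ell{\Pi\ind_A}=\rho$. We work on $\Omega_2=\Omega_1\cap\{\bar b\le b_*\}$, which has probability at least $\pi_0/4$. We claim that for every $n<N$ there are numbers $o_n$ and $d_n'$, with $o_n=0$ in case (i), such that
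\begin{equation}\label{eq:claim}
e_n=o_n+d_n'\ind_A,\qquad d_n'\ge d_n,\qquad \ip\ell{\Pi e_n}\ge\rho\,d_n .
\end{equation}

By \eqref{eq:last}, $\check e_{N-1}=o+\Delta\ind_A$. In the three cases we may therefore take $(o_{N-1},d'_{N-1})$ to be
\[
(0,\ o+\Delta),\qquad(o,\ \Delta),\qquad(\min\{o,0\},\ \Delta+\max\{o,0\}).
\]
The claim for $n=N-1$ follows from $\Delta>2\delta$ and $|o|\le\delta$. In case (iii) we use $\ip p{\Pi e_{N-1}}\ge-\delta+2\rho\delta\ge\rho\delta$.

Suppose the claim holds at $n+1$. By \eqref{eq:w},
\[
d_n':=\ip\ell{w_{n+1}}\ge\rho\,d_{n+1}-\lambda_n=d_n>0.
\]
In case (ii), $e_n=\ip q{w_{n+1}}+d_n'\ind_A$. In cases (i) and (iii), $\check e_n$ is the positive constant $d'_n$, so $e_n=d_n'\ind_A$. In all cases $\ip\ell{\Pi e_n}=\rho\,d_n'$, which proves \eqref{eq:claim}.

It follows that $\|e_0\|\ge c\,d_0$ on $\Omega_2$. By \eqref{eq:costs}, $\|\hat V_0-V_0\|_e\ge c\rho^NZ$.

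For the loss of the policy, change the instance at date $0$ only. Let $r_0(x,0)=1$, let $r_0(x,u)=p$ for $u\ne0$, and put
\[
f_0(x,u)=v(x)-\ip{r_0(x,u)}v-\chi_0\ind_{\{u\ne0\}}.
\]
We still have $V_0=v$, and $|J_0|\le\frac58$. Use $\ell_0=p-1$ in the definition of $\Omega_1$. On $\Omega_2$, \eqref{eq:claim} holds for $n\ge1$ as before, so
\[
\ip{p-1}{w_1}=\theta\,d_1'+\ip{p-1}{\eta_1}>\theta\,d_1-\lambda_0=\chi_0.
\]
Thus \eqref{eq:greedy} selects $u\ne0$ at every state and loses $\chi_0$. By \eqref{eq:costs}, $\|\tilde V_0-V_0\|_e\ge c\rho^NZ$.

\begin{proof}[Proof of Corollary \ref{c:trunc}]
For $1<R^2<2$ we have $\rho_2<1<\rho_3$. The instances of case (iii) have $\Gamma=\frac18=\max_n\|V_n\|_\infty$ and $\err\ge c\rho_3^NZ$. With $\Gamma=1$ they belong to $\Cwide$, and \eqref{eq:upper} gives $\err\le8RNZ/(1-\rho_2)$.
\end{proof}

\subsubsection{Performance iteration: cases (iv) and (v)}

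Put $\Gamma=1$. For $n\le N-2$ let
\[
r_n(x,u)=\begin{cases}p,&x\in A,\ u=0,\\ q,&x\in A,\ u\ne0,\\ q',&x\notin A,\end{cases}
\qquad f_n(x,u)=-\chi_n\ind_A(x)\ind_{\{u\ne0\}}.
\]
The third possibility does not occur in case (iv). In the last period let
\[
f_{N-1}(x,u)=-\ip{r_{N-1}(x,u)}g-\delta\ind_A(x)\ind_{\{u\ne0\}}.
\]
The control $u=0$ is optimal, and $V_n=0$ for $n<N$. By \eqref{eq:costs}, $|J_n|\le\frac38$, so the instance belongs to the required class.

Take $\ell_n=q-p$. We claim that on $\Omega_1$, for every $n<N$,
\[
D_n=o_n+d_n\ind_A,
\]
where $o_n\ge0$, and $o_n=0$ in case (iv). At date $N-1$, \eqref{eq:last} and $\Delta>\delta$ show that the scheme selects $u\ne0$ on $A$. Hence $D_{N-1}=\delta\ind_A$.

If the claim holds at $n+1$, then \eqref{eq:w} gives
\[
\ip{q-p}{W_{n+1}}=\theta\,d_{n+1}+\ip{q-p}{\eta_{n+1}}>\chi_n,
\]
so the scheme again selects $u\ne0$ on $A$. Therefore
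\[
D_n=\begin{cases}o_{n+1}+\ip q{\ind_A}\,d_{n+1}+\chi_n&\text{on }A,\\ o_{n+1}+\ip{q'}{\ind_A}\,d_{n+1}&\text{off }A.\end{cases}
\]
By Lemma \ref{l:extremal}, $1+\theta=\rho$ in case (iv), and $\ip{q-q'}{\ind_A}+\theta=\rho$ in case (v). Since $\chi_n=\theta d_{n+1}-\lambda_n$, the claim holds at $n$.

Thus $D_0\ge d_0\ind_A$ on $\Omega_1$, and \eqref{eq:costs} gives $\|\tilde V_0-V_0\|_e\ge c\rho^NZ$.

\subsubsection{Removing the smallness condition}\label{s:large}

\begin{proof}[End of the proofs of Theorems \ref{t:value} and \ref{t:perf}]
The worst-case error is nondecreasing in $\epsilon$ and $K$ by definition. It is also nondecreasing in $N$. Indeed, append a period with transition density $1$, running reward $f_N(x,u)=g(x)$ and terminal reward $0$. The new instance lies in the corresponding class with horizon $N+1$. It has $W_{N+1}=0$, and from date $N$ backwards both schemes run as before.

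Let $M\ge M_0=3\rho^4/z_*^2$, and suppose $\rho^NZ>z_*$. Decrease $N$ to $2$ and $K$ to $3$ in unit steps, and $\epsilon$ to $0$ continuously. Each unit step divides $\rho^NZ$ by at most $2\rho$, and the final value is at most $z_*$. So for some intermediate parameters $z_*/(2\rho)\le\rho^NZ\le z_*$. The constructions above give an error of at least $cz_*/(2\rho)$ for these parameters. By monotonicity the same lower bound holds for the original ones.
\end{proof}

\subsection{Training measure}

\begin{proof}[Proof of Theorem \ref{t:measure}]
Let $k=4^j$, so that $\rho:=\rho_2=(1+\sqrt k)/2\ge\frac32$. Let $H$ be the $j$th Kronecker power of the $4\times4$ matrix with $1$ on the diagonal and $-1$ elsewhere. It is symmetric, has entries $\pm1$, and satisfies $H^2=kI$ and $\tr H=k$. Its eigenspace $S$ for the eigenvalue $\sqrt k$ therefore has dimension $(k+\sqrt k)/2$.

The state space and the control set are both $\cD=\{1,\dots,k\}\times\{-1,1\}$, and $X_{n+1}=u_n$. The transition density with respect to the uniform measure is at most $2k=R^2$. For $v\in\mathbb{R}^k$ write $v^\sharp(i,s)=sv_i$, and let
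\[
E=\{a+v^\sharp:\ a\in\mathbb{R},\ v\in S\}.
\]

\emph{Step 1: for every linear projection $Q$ onto $E$ there is a set $A$ with $\osc Q\ind_A\ge\rho$.}
Write $Qv^\sharp=a(v)+(Tv)^\sharp$. Then $T$ is a linear projection of $\mathbb{R}^k$ onto $S$. So $HT=\sqrt k\,T$, and
\[
\tr(TH)=\sqrt k\,\dim S=k\rho .
\]
Choose $i$ with $(TH)_{ii}\ge\rho$, let $v$ be the $i$th column of $H$, and define $A$ by $\ind_A=(1+v^\sharp)/2$. Then $Q\ind_A(i,1)-Q\ind_A(i,-1)=(Tv)_i\ge\rho$.

\emph{Step 2: the rewards.}
Let $Q_n$ be the least squares projection onto $E$ for $\nu_n$. For $1\le n<N$, let $A_n$ be the set given by Step 1 for $Q_n$, and let $A_0=\cD$. Put $\lambda=1-1/(4N)$ and $g(i,s)=\ind_{\{i=1\}}$. The two values of $w_N=Q_Ng-g$ at $(i,\pm1)$ average to a constant minus $\ind_{\{i=1\}}$, so $\osc w_N\ge1$.

We define the running rewards backwards while running value iteration without truncation. Given $w_{n+1}$, let $d_n=\osc w_{n+1}$, and let $x_n^+$ and $x_n^-$ be a maximiser and a minimiser of $w_{n+1}$. Define the costs
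\[
\chi_n(x,u)=\begin{cases}0,&u=x_n^-,\\ \lambda d_n\ind_{A_n}(x),&u=x_n^+,\\ d_n,&\text{otherwise}.\end{cases}
\]
Set $f_n=-\chi_n$ for $n<N-1$, and $f_{N-1}(x,u)=-\chi_{N-1}(x,u)-g(u)$. Then $V_n=0$ for $n<N$. Rule \eqref{eq:greedy} maximises $w_{n+1}(u)-\chi_n(x,u)$. As $\lambda<1$ and $d_n>0$, the unique maximiser is $x_n^+$. Hence
\[
\hat V_n=w_{n+1}(x_n^+)-\lambda d_n\ind_{A_n}.
\]
For $n\ge1$ we have $w_n=Q_n\hat V_n$, and Step 1 gives $d_{n-1}\ge\lambda\rho\,d_n$.

Performance iteration selects the same controls. Indeed, it has the same $w_N$. If it uses $x_s^+$ at all dates $s\ge n$, then $\tilde V_n$ is a constant minus $\lambda d_n\ind_{A_n}$. So $Q_n\tilde V_n$ and $Q_n\hat V_n$ differ by a constant, and the two schemes agree at date $n-1$. Both therefore lose at least $\lambda d_0$ from every initial state.

\emph{Step 3: normalisation.}
Since $\lambda\rho\ge\frac{21}{16}$ and $\lambda^{N-1}\ge\frac34$, we have
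\[
\sum_{n=0}^{N-1}d_n<5d_0,\qquad d_0\ge\tfrac34\rho^{N-1}.
\]
For $n<N$ the terms containing $g$ cancel in $J_n$, so $|J_n|\le\sum_sd_s$. Also $|J_N|\le1\le d_0$.

The values of $\hat V_n$ lie between $\min w_{n+1}$ and $\max w_{n+1}$. Because $1\in E$, the functions $w_{n+1}$ and $e_{n+1}$ have the same integral with respect to $\nu_{n+1}$. Hence $\|\hat V_n\|_\infty=\|e_n\|_\infty\le d_n+\|e_{n+1}\|_\infty$, which gives $\|\hat V_n\|_\infty<5d_0$.

Now divide all rewards by $5d_0$. Then $|J_n|\le1$, truncation at $1$ is inactive, and $\|V_N\|_\infty\le\frac4{15}\rho^{1-N}$. The loss is at least $\lambda/5\ge\frac7{40}>\frac16$.

Finally, the state and control sets are finite, and all maximisers in \eqref{eq:greedy} are unique. Backward induction and the law of large numbers show that each Monte Carlo estimate $W_n$ converges in probability to its exact counterpart. So the Monte Carlo schemes select the same controls with probability tending to one.
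\end{proof}

\section{Examples}\label{s:examples}

Two of the extremal configurations reduce to affine regression, with basis $\{1,x\}$, under a binomial training measure. We describe one period of each, with exact projections.

\subsection{Truncation on three states}

This is case (iii) with $R^2=4$. The states $0,1,2$ have weights $\frac14,\frac12,\frac14$, the process always moves to $2$, and $V_n(x)=\Gamma(1-x/2)$. Suppose that the continuation value is overestimated by a small $d>0$. Without truncation the error is constant, and regression reproduces it unchanged.

Truncation at $\Gamma$ removes the error at $x=0$ and leaves $d\ind_{\{x>0\}}$. The regression line of this function is $d(\frac14+\frac x2)$, which equals $\frac54d$ at $x=2$. Correcting the estimate at one state has thus multiplied the error in the continuation value by $\rho_3=\frac54$.

\subsection{Performance iteration on four states}

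This is case (v) with $R^2=2$. The states $-3,-1,1,3$ have weights $\frac18,\frac38,\frac38,\frac18$. From a negative state the process moves to $-1$ or $-3$, with probabilities $\frac34$ and $\frac14$. From a positive state, the free control leads to $1$ or $3$, and a costly control leads to $1$ or $-3$, with the same probabilities. The value function is zero.

Suppose that the controls already computed lose $d$ more from positive states than from negative ones. Since $\Pi\ind_{\{x>0\}}=\frac12+\frac x4$, the scheme believes that the costly control saves $\frac38d$. It really saves $\frac14d$. If its cost is just below $\frac38d$, the scheme uses it, and the difference in loss becomes almost $\frac34d+\frac38d=\frac98d$. At this value of $R$, widely truncated value iteration has error $O(N^2Z)$ on every problem whose basis contains the constants.

\section{Conclusions}\label{s:concl}

Under a bound on the transition density, the exponential factors in the error estimates for Regress-Later Monte Carlo can be reduced to the rates \eqref{eq:rates}, and no further when these rates exceed one. Performance iteration has the larger worst-case rate for arbitrary bases, and also for bases containing the constants when the truncation is wide. A tight truncation level can reverse this ranking. Training measures chosen before the rewards do not in general remove the exponential growth.

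Two questions remain. For rates at most one we have proved only polynomial upper bounds, and we have not determined the exact power of $N$. We have also not treated training measures that are refitted to the controlled process, as in the experiments of \citet{BP17}, since such measures depend on the rewards.

\end{document}
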